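\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{Exact Convex Hulls of Random Points under\\ Persistently Noisy Primitive Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the persistent noise model, each primitive operation is wrong
independently with probability $p<1/2$, and asking again returns the same
answer. Convex hulls of worst-case inputs cannot be computed exactly in this
model, and the optimal noise-tolerant hull algorithms of Goodrich and Sridhar
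accordingly assume that a repeated test gives a fresh answer. We show that for
random points in any fixed dimension $d\ge2$, persistent errors can be
corrected. Let $n$ points be drawn independently from an unknown positive
Lipschitz density on an unknown convex body, with known bounds on their
regularity. The points are accessible only through orientation tests, all with
the same known error probability $p$. We give a CREW PRAM algorithm that
returns their \emph{exact} convex hull with probability
$1-n^{1-d}\log^{O(1)}n$. It makes $O(n\log n)$ tests in expectation, which is
optimal for $p>0$, and it has $n\log^{O(1)}n$ expected work and
polylogarithmic span. Our main technical contribution is that $O(n\log^2n)$
noisy tests suffice to recover the coordinates of all the points, up to a
projective map, to within $O((\log n/n)^d)$. Even the complete, error-free
order type does not determine them to within $o(n^{-d})$.
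\end{abstract}

\section{Introduction}

A geometric algorithm sees its input through primitive operations, such as
orientation tests, and it is natural to ask how much survives when these
operations are faulty. If every call errs independently, then errors can be
voted away by repetition, and the challenge is to avoid paying for the
repetitions. Many faults do not behave this way. A stored measurement, a
recorded judgment, or a faulty deterministic routine gives the same wrong
answer every time it is consulted. Such errors are called \emph{persistent}.

Goodrich and Sridhar~\cite{gs} gave optimal parallel algorithms for 2D and 3D
convex hulls with non-persistent errors. They set persistent errors aside on
the grounds that an exact answer is then out of reach, and there are two good
reasons for this view. First, a point just inside a facet and a point just
outside it can differ in a single orientation, so every algorithm fails with
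probability at least $p$ on some input. Second, in one dimension random inputs
do not help. Exchanging the two largest of $n$ random numbers changes a single
comparison, so even the maximum is wrong with probability at least $p$.

In this paper, we show that the second obstacle is special to one dimension.
The intuition is that $n$ random points in $\R^d$ span about $n^d$
hyperplanes, so moving one point by $\delta$ changes about $\delta n^d$
orientations. The closest decisions in a hull computation have a margin of
about $1/n$. For $d\ge2$, each of them is therefore backed by many other
tests, most of which involve points far from the facet in question. The
difficulty is to find and interpret these tests. Doing so requires accurate
positions for the other points, and we start with no positions at all.

\paragraph{Related Prior Work.}
Feige, Raghavan, Peleg, and Upfal~\cite{frpu} studied sorting and searching
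with non-persistent errors. Eppstein, Goodrich, and Sridhar~\cite{egs} brought
that model to computational geometry, and Goodrich and Sridhar~\cite{gs}
computed 2D and 3D hulls in it with $O(\log n)$ span and $O(n\log n)$ work.
Both papers rely on repeating tests.

Sorting with persistent errors was studied by Braverman and Mossel~\cite{bm}.
There the goal is an approximate order, in which every element is within
$O(\log n)$ positions of its rank. Geissmann, Leucci, Liu, and
Penna~\cite{gllp} achieve this in $O(n\log n)$ time for $p<1/4$, and Goodrich
and Jacob~\cite{gj} give a parallel sorting algorithm for persistent errors.
Klein, Penninger, Sohler, and Woodruff~\cite{kpsw} consider sorting, searching,
and planar linear programming with persistent errors. We are not aware of an
earlier algorithm that computes exact convex hulls in this model.

Our work is also related to the rigidity of order types. Goaoc, Hubard, de
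Joannis de Verclos, Sereni, and Volec~\cite{limits} proved that two compactly
supported planar measures that charge no line, have supports with nonempty
interior, and generate the same random order types are projectively equivalent;
see also Goaoc and Padrol~\cite{gp}. That theorem is noise-free and gives no
rate, and the first, coarse step of our algorithm rests on a statement of the
same kind. In the other direction, Devillers, Duchon, Glisse, and
Goaoc~\cite{ddgg} showed that about $2\log_2n$ bits per coordinate, on average,
are needed to determine the order type of $n$ random points in a square. Our
reconstruction theorem is a noise-tolerant converse. The analogous problem for
comparisons of distances is known as ordinal embedding~\cite{jjn,ej}.

\paragraph{Our Results.}
Fix $d\ge2$ and $p<1/2$. Let the input be $n$ independent points from a
\emph{regular} distribution, that is, one with a positive Lipschitz density on
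a convex body. The uniform distributions on a ball and on a cube are examples.
The algorithm knows $p$ and a bound on the regularity, but neither the body nor
the density. We write $\Ot$ to hide factors polylogarithmic in $n$.
\begin{itemize}
\item With $O(n\log^2n)$ persistently noisy orientation tests, we recover all
$n$ points to within $O((\log n/n)^d)$, up to one projective map, with high
probability\footnote{Here ``with high probability'' (w.h.p.) means with failure
probability $O(n^{-c})$, where the constant $c$ can be made as large as
desired.} (Theorem~\ref{thm:recon}). This precision is optimal up to the
logarithmic factor, even without noise (Theorem~\ref{thm:lbprec}).
\item We compute the exact convex hull with probability $1-\Ot(n^{1-d})$, using
$O(n\log n)$ expected tests, $\Ot(n)$ expected work, and polylogarithmic span
w.h.p.\ (Theorem~\ref{thm:hull}). For $p>0$, the number of tests is optimal
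among algorithms with polynomially small failure probability
(Theorem~\ref{thm:lbtests}).
\end{itemize}
These results do not subsume those of~\cite{gs}, which hold for worst-case
inputs and have no spare logarithmic factors. As noted above, however, some
assumption on the input is unavoidable once errors persist.

Our main tool is a refinement step that halves the error of all position
estimates at once by testing only simplices that are nearly flat according to
those estimates. Querying in a shrinking band is a familiar idea from the active
learning of halfspaces~\cite{bbz,abl,yz}, where the data points are known and
one hyperplane is not. Here the hyperplanes against which we measure are as
uncertain as the points being measured, so errors can feed back on themselves.
We show that this feedback is governed by a linear operator with a spectral
gap, whose kernel consists exactly of the infinitesimal projective maps.

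\section{Preliminaries}

\paragraph{Persistently Noisy Geometric Primitives.}
For $y_0,\dots,y_d\in\R^d$, let $D(y_0,\dots,y_d)$ be the determinant with rows
$(1,y_j)$, and let $\chi=\sign D$ be the orientation. Each set of $d+1$ input
points has a \emph{coin}, tossed once and independently of everything else,
that comes up heads with probability $p$. A \emph{test} on these points returns
$\tilde\chi=-\chi$ on heads and $\tilde\chi=\chi$ otherwise. Tests are the only
access to the input. Arithmetic on numbers that the algorithm itself has
created is exact, and we measure work and span on a CREW PRAM with real
arithmetic. To compute the convex hull means to list its facets by the indices
of their vertices. The \emph{width} of a set is the least width of a slab that
contains it.

\paragraph{Regular Distributions.}
A distribution $\mu$ is \emph{$L$-regular} if its support $\Omega$ is a convex
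body that contains a ball of radius $1/L$ and lies within distance $L$ of the
origin, and its density on $\Omega$ is $L$-Lipschitz with values in $[1/L,L]$.
By the Blaschke and Arzel\`a--Ascoli theorems, the set $\MM_L$ of these
distributions is compact in total variation. The input $x_1,\dots,x_n$ is drawn
independently from an unknown $\mu\in\MM_L$. Constants may depend on $d$, $p$,
$L$, and the exponent in ``w.h.p.,'' but not on $\mu$. We assume that $n$ is
large.

\paragraph{Projective Maps.}
An invertible $(d+1)\times(d+1)$ matrix $Q$ defines a projective map $T$ by
$Q(1,x)=q(x)\,(1,Tx)$. We call $T$ \emph{$R$-tame} if $Q$ can be chosen with
$\det Q>0$, $\|Q\|\le R$, $\|Q^{-1}\|\le R$, and $q\ge1/R$ on $\Omega$. We call
it \emph{tame} if $R=O(1)$. A tame map preserves orientations in $\Omega$, and
it changes distances and widths near $\Omega$ by at most constant factors. The
image $T\mu$ is $L'$-regular, where $L'$ depends only on $d$, $L$, and $R$.
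Since tests cannot tell the input from a tame image of it, we can only hope to
recover such an image.

A \emph{projective field} is a vector field $f(y)=b+Ny+(a\cdot y)\,y$, where
$a,b\in\R^d$ and $N$ is a matrix. These fields form a finite-dimensional space.
They are the infinitesimal projective maps: if $a$, $b$, and $N$ are $O(\eps)$,
then on bounded sets
\begin{equation}\label{eq:exp}
\frac{y+b+Ny}{1-a\cdot y}=y+f(y)+O(\eps^2).
\end{equation}

\section{Refining Estimates with Noisy Primitives}\label{sec:refine}

Suppose that every input point $x$ has an estimate $\hat y$. Suppose also that,
for some tame map $T$ unknown to the algorithm, all the errors $e=\hat y-y$ are
$O(\eps)$, where $y=Tx$. Let $\nu=T\mu$, and let $\rho$ be its density. In this
section, we show how to measure a linear function of the errors, and that this
function controls them up to a projective field.

\paragraph{The Error Operator.}
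Let $\nabla_jD$ be the gradient of $D$ with respect to $y_j$, which does not
depend on $y_j$. Define
\[
w=\prod_{j=0}^d|\nabla_jD|,\qquad \ell(e)=\sum_{j=0}^d\nabla_jD\cdot e_j .
\]
Thus $\ell(e)$ is the first-order change in $D$ when each $y_j$ moves by $e_j$.
The weight $w$ suppresses tuples in which some $d$ points are nearly affinely
dependent. For a vector field $f$, we write $\ell(f)$ for the case
$e_j=f(y_j)$.

For each $y_0$, we define a measure $\lambda_{y_0}$ on the tuples
$(y_1,\dots,y_d)$ with $D=0$ by
\begin{equation}\label{eq:lambda}
\int G\,d\lambda_{y_0}=\E\left[\frac1{|\nabla_dD|}\int_H w\,G\,\rho(y_d)\,dy_d\right].
\end{equation}
Here $y_1,\dots,y_{d-1}$ are drawn independently from $\nu$, and $H$ is the
hyperplane through $y_0,\dots,y_{d-1}$. The \emph{error operator} $A$ acts on
vector fields by
\[
Af(y_0)=\int \ell(f)\,\nabla_0D\;d\lambda_{y_0}=M(y_0)f(y_0)+Kf(y_0),
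\]
where $M(y_0)=\int\nabla_0D\,(\nabla_0D)^{\top}d\lambda_{y_0}$ and $Kf$
collects the terms of $\ell$ with $j\ge1$. The matrix $M$ accounts for a
point's own error, and $K$ accounts for the errors of the points against which
it is measured. Let $\|\cdot\|$ be the norm of $L^2(\nu)$, and let $\Pi$ be the
orthogonal projection onto the projective fields.

\begin{lemma}\label{lem:gap}
Let $\nu$ be $L'$-regular. There are $c,C>0$, depending only on $d$ and $L'$,
such that the following hold for all $f\in L^2(\nu)$ and all $y$ in the support
of $\nu$.
\begin{enumerate}
\item[(i)] The eigenvalues of $M(y)$ lie in $[c,C]$, and $|Kf(y)|\le C\|f\|$.
\item[(ii)] If $f$ is a projective field, then $Af(y)=0$.
\item[(iii)] $A$ is self-adjoint, and $\langle f,Af\rangle\ge c\,\|f-\Pi f\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:refine}.
\end{proof}

\paragraph{Measuring Against a Block.}
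A \emph{block} consists of $d$ disjoint groups of $m$ input points, which we
call \emph{anchors}. Let $\psi(u)=(1-u^2)^3$ for $|u|\le1$ and $\psi(u)=0$
otherwise, and let $h>0$ be a window size. For a \emph{target} point outside
the block, with estimate $\hat y_0$, we compute
\begin{equation}\label{eq:V}
V=-\frac{1}{2(1-2p)\,m^d}\sum
\tilde\chi\;\psi\!\left(\frac{D(\hat y)}{h}\right)w(\hat y)\,\nabla_0D(\hat y).
\end{equation}
The sum is over the $m^d$ ways to choose one anchor from each group. In each
term, $\hat y=(\hat y_0,\dots,\hat y_d)$ is the tuple of estimates, and
$\tilde\chi$ is the test on the corresponding input points.

Only tuples with $|D(\hat y)|\le h$ need a test, and we can find them without
looking at all $m^d$ tuples. Once the first $d-2$ anchors are fixed,
$D(\hat y)=\det(a,b)$, where $a,b\in\R^2$ are bounded affine images of the last
two estimates. Put the vectors $b$ that are so short that $|\det(a,b)|\le h$
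for every $a$ in one class. Divide the rest into $O(\log(1/h))$ classes with
lengths in $[r,2r)$, and sort each class by angle. For each $a$, the
\emph{candidates} are the short vectors and those with
$|\sin\angle(a,b)|\le h/(r|a|)$, which we count by binary search. Every tuple
with $|D(\hat y)|\le h$ is a candidate, and every candidate has
$|D(\hat y)|\le2h$. If there are more than $C_2$ candidates in total, for a
constant $C_2$, we set $V=0$ instead of evaluating~\eqref{eq:V}. Thus a block
costs $O(1)$ tests, $\Ot(m^{d-1})$ work, and polylogarithmic span.

\begin{lemma}\label{lem:block}
For all $L'$, $C_0$, and $\eta>0$, there are $\Lambda,C_1,C_2,\eps^*>0$ such
that the following holds for $\eps\le\eps^*$, $h=\Lambda\eps$, and
$m=\lceil C_1\eps^{-1/d}\rceil$. Suppose that the pairs $(y,e)$ of the anchors
are independent and identically distributed, where $y$ has an $L'$-regular
distribution $\nu$ and $|e|\le C_0\eps$. Let $\bar e(y)=\E[e\mid y]$. Fix a
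target with $y_0$ in the support of $\nu$ and $|e_0|\le C_0\eps$, and suppose
that the coins used in~\eqref{eq:V} are independent of the anchors' pairs.
Then, with probability at least $0.9$,
\[
\bigl|V-M(y_0)e_0-K\bar e(y_0)\bigr|\le\eta\eps .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:refine}.
\end{proof}

Note that $\bar e$ is an arbitrary bounded function. The anchors' errors need
not be unbiased, nor depend continuously on position.

\section{A Reconstruction Algorithm for CREW PRAM}\label{sec:recon}

\paragraph{Outline of Our Algorithm.}
We first find estimates with a small constant error $\eps_0$.

\begin{lemma}\label{lem:coarse}
There is a constant $R$, depending only on $d$ and $L$, such that the following
holds for every constant $\eps_0>0$. A setup step, which uses $\log^{O(1)}n$
input points and tests and $n^{o(1)}$ work, w.h.p.\ determines an $R$-tame map
$T_0$. Afterwards, any input point $x$ can be given an estimate within $\eps_0$
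of $T_0x$, w.h.p., using $O(\log n)$ tests and work. Each of these tests
involves $x$ and $d$ points of the setup. Both steps have polylogarithmic span.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coarse}.
\end{proof}

We call these the \emph{level-$0$} estimates. We then run phases
$j=0,\dots,J-1$, where phase $j$ turns the level-$j$ estimates into
level-$(j+1)$ estimates. Phase $j$ uses the parameters of Lemma~\ref{lem:block}
for $\eps=\eps_j=\eps_02^{-j}$, and it consists of a constant number $t$ of
\emph{rounds}. Each round has $\Theta(\log n)$ blocks of its own. All blocks
are chosen in advance, disjoint from each other and from the setup.

In a round, every input point computes $V$ against each block of the round that
does not contain it, and it takes the coordinatewise median $V^*$ of the
results. All points then simultaneously perform the update
\[
\hat y\leftarrow\hat y-\kappa V^*,
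\]
where $\kappa>0$ is a small constant. We stop and report failure if an estimate
ever leaves a fixed large ball. The estimates of a point depend on other points
only through the setup and the anchors, so they can also be computed on demand.

\paragraph{High-Probability Bounds for Our Reconstruction Algorithm.}
Persistent errors require care, because we choose tests according to earlier
answers. The use of new anchors in every round gives us the independence that
we need.

\begin{theorem}\label{thm:recon}
Fix $d\ge2$, $p<1/2$, and $L$, and let $x_1,\dots,x_n$ be independent points
from an unknown $L$-regular distribution. There is a constant $C$ such that, if
$2^{-J}\ge C(\log n/n)^d$, then w.h.p.\ there is a tame map $T$ for which the
level-$j$ estimate of $x_i$ is within $2^{-j}$ of $Tx_i$, for all $i$ and all
$j\le J$. Computing all the estimates takes $O(n\log^2n)$ tests,
$\Ot(n\,2^{J(d-1)/d})$ work, and polylogarithmic span.
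\end{theorem}

\begin{proof}
Let $R$ be as in Lemma~\ref{lem:coarse}, and let $L'$ be such that $T\mu$ is
$L'$-regular for every $2R$-tame $T$. By Lemma~\ref{lem:gap}, we can fix
$\kappa$ and $\theta\in(1/2,1)$ so that $I-\kappa M(y)$ has norm at most
$\theta$, while $I-\kappa A$ fixes the projective fields and has norm at most
$\theta$ on their orthogonal complement. We will then choose $C_0$, $t$,
$\eta$, and $\eps_0$, in this order. The number of anchors is
$O(2^{J/d}\log n)$, which is at most $n/2$ if $C$ is large.

We analyze an \emph{ideal process}. In phase $j$, it measures errors against a
$2R$-tame map $T_j$, defined below. It is the same as the algorithm, with two
exceptions. A level-$0$ estimate that is farther than $\eps_0$ from $T_0x$ is
replaced by $T_0x$. A median that is farther than $\sqrt d\,\eta\eps_j$ from
$M(y)e+K\bar e(y)$ is replaced by that value. Here $\bar e(y)$ is the mean
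current error of an anchor of the round, given its position $y$ and the
\emph{history}. The history consists of the setup and of the positions and
estimates of the anchors of earlier rounds, at the time they were used. It will
determine $T_j$. We show that the ideal process converges, and that w.h.p.\ it
makes no replacement.

\emph{Independence.} A test made in a round consists of $d\ge2$ anchors of one
block and a target outside that block. It therefore determines both the block
and the target, and it is different from every test of Lemma~\ref{lem:coarse}.
So its coin is used only once. Call a point \emph{unused} if it is neither in
the setup nor an anchor of an earlier round. The current estimate of an unused
point is a fixed function of the history, its own position, and the coins and
random choices used when it was the target. The last two are independent of the
history and independent from point to point. Given the history, the unused
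points thus have independent, identically distributed pairs $(y,e)$ with
$y\sim T_j\mu$, and these are independent of the pairs of all other points.

\emph{Convergence.} Suppose that all errors are at most $\eps=\eps_j$ at the
start of phase $j$, and let $f=\Pi\bar e$ at that time. Since $\|f\|\le\eps$
and the density is bounded below on a ball of constant radius, the coefficients
of $f$ are $O(\eps)$. After $s$ rounds of the phase, write $r_s=e-f(y)$ for each
point, and write $\bar r_s=\bar e-f$. Because $Mf+Kf=0$, every point satisfies
\begin{equation}\label{eq:rec}
r_{s+1}=(I-\kappa M(y))\,r_s-\kappa K\bar r_s(y)+O(\eta\eps).
\end{equation}
Take the conditional mean of~\eqref{eq:rec} for a point that is still unused,
given its position and the new history. Its old pair $(y,e)$ is independent of
the anchors that were just added to the history, so
$\bar r_{s+1}=(I-\kappa A)\,\bar r_s+O(\eta\eps)$. Since $\bar r_0$ is
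orthogonal to the projective fields, we get
$\|\bar r_s\|\le\theta^s\eps+O(s\eta\eps)$. Substituting this
into~\eqref{eq:rec} and using Lemma~\ref{lem:gap}(i) gives, for every point,
\[
|r_s|=O\bigl((s+1)\,\theta^s\eps+s\eta\eps\bigr).
\]
The implied constant does not depend on $t$, $\eta$, or $\eps_0$. Hence, as
long as $t\eta\le1$, all errors stay below $C_0\eps$ for a fixed $C_0$. We
choose $t$ large and then $\eta\le1/t$ small, so that $|r_t|\le\eps/4$.

Let $T_{j+1}$ be $T_j$ followed by the projective map~\eqref{eq:exp} for $f$.
The errors with respect to $T_{j+1}$ are at most
$\eps/4+O(\eps^2)\le\eps_{j+1}$, if $\eps_0$ is small. The matrix of $T_j$ has
been multiplied by $I+O(\eps_j)$, and $\sum_j\eps_j\le2\eps_0$. So for small
$\eps_0$, all these maps are $2R$-tame, and $|T_Jx-T_jx|=O(\eps_j)$ on
$\Omega$. With $T=T_J$, the level-$j$ errors are $O(\eps_02^{-j})\le2^{-j}$.

\emph{No replacements.} Take $\eps_0\le\eps^*$. Given the history and the pair
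of a target, Lemma~\ref{lem:block} applies independently to each block that the
target uses. By a Chernoff bound, w.h.p.\ more than half of these blocks are
accurate, and then the median is not replaced. Lemma~\ref{lem:coarse} handles
level $0$. A union bound over all points and rounds shows that the algorithm
coincides with the ideal process w.h.p.

Finally, there are $O(\log n)$ rounds, and a round of phase $j$ costs
$O(\log n)$ tests and $\Ot(2^{j(d-1)/d})$ work per point.
\end{proof}

\begin{cor}\label{cor:ordertype}
Under the assumptions of Theorem~\ref{thm:recon}, $O(n\log^2n)$ tests and
polynomial work yield an explicit point set that w.h.p.\ gives the correct
orientation to every input simplex of width at least $C'(\log n/n)^d$, for a
constant $C'$. The expected number of its $\binom n{d+1}$ orientations that are
wrong is $O(n\log^dn)$.
\end{cor}
\begin{proof}
Moving each vertex of a simplex by less than half its width cannot make it
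flat. A random simplex has width at most $\eps$ with probability $O(\eps)$, by
Lemma~\ref{lem:slab}(a).
\end{proof}

Thus any algorithm that uses only orientation tests can be run on the estimates.
It receives consistent answers, and it behaves as it would without noise unless
it tests a simplex thinner than this.

\section{An Exact Convex Hull Algorithm for CREW PRAM}\label{sec:hull}

\paragraph{Outline of Our Algorithm.}
Refining every point to full precision takes too much work, so we compute
estimates on demand and store them. Choose $J$ with
$2^{-J}=\Theta((\log^2n/n)^d)$, so that there are $O(n/\log n)$ anchors in all.
The first time level $j$ is needed, we compute the estimates of the
$O(2^{j/d}\log n)$ anchors of the first $j$ phases, in $\Ot(2^j)$ work. After
that, bringing one point to level $j$ takes $\Ot(2^{j(d-1)/d})$ work.

We begin by discarding most interior points. Call the first
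$\lceil\log^{d+2}n\rceil$ points \emph{reference points}. For
$j=0,\dots,\lceil\log_2\log n\rceil$, we bring all remaining points to level
$j$. We discard a non-reference point if each of the $2^d$ orthants around its
estimate contains the estimate of a reference point that differs from it by
more than $2\cdot2^{-j}$ in every coordinate.

We then run the parallel incremental hull algorithm of Blelloch, Gu, Shun, and
Sun~\cite{bgss}, which we review in Appendix~\ref{app:review}, on the remaining
points in the order of their indices. When it needs an orientation, we compute
the level-$j$ estimates of the $d+1$ points for $j=0,1,\dots$, until the
estimated simplex has width greater than $2\cdot2^{-j}$. We answer with the
orientation of that simplex. If level $J$ does not suffice, we report failure.

\paragraph{Bounding the Number of Thin Simplices.}
The cost of this scheme depends on how often the incremental algorithm asks
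about a thin simplex.

\begin{lemma}\label{lem:thin}
Run the noise-free incremental algorithm on $n$ independent points from an
$L$-regular distribution. For every $\eps\ge n^{-2d}$, the expected number of
its orientation queries whose simplex has width at most $\eps$ is $\Ot(n\eps)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

\begin{theorem}\label{thm:hull}
Fix $d\ge2$, $p<1/2$, and $L$. Given $n$ independent points from an unknown
$L$-regular distribution, we can compute their exact convex hull from
persistently noisy orientation tests with probability $1-\Ot(n^{1-d})$. The
algorithm makes $O(n\log n)$ tests and does $\Ot(n)$ work in expectation, and
its span is polylogarithmic w.h.p.
\end{theorem}
\begin{proof}
We cut the computation off after $n^{2d+2}$ operations, so events that fail
w.h.p.\ do not affect the expectations. Suppose that the conclusion of
Theorem~\ref{thm:recon} holds.

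If $x$ is discarded, then every open orthant around $Tx$ contains the image of
a reference point. So $x$ is interior to the hull of the reference points,
which precede it, and it would never create a facet. Every orientation that we
return is correct, since moving the vertices by $2^{-j}$ cannot flatten a
simplex of width greater than $2\cdot2^{-j}$. Hence we follow the noise-free run
on $x_1,\dots,x_n$, omitting its queries about discarded points.

A query reaches level $j$ only if its simplex has width $O(2^{-j})$. By
Lemma~\ref{lem:thin}, the expected number of such queries is $\Ot(n2^{-j})$.
This also bounds the probability that any query reaches level $j$. In
particular, we fail with probability $\Ot(n2^{-J})=\Ot(n^{1-d})$. The
discarding step takes $\Ot(n)$ work, and the expected remaining work is
\[
\sum_{j=0}^J\Ot(n2^{-j})\cdot\Ot\bigl(2^{j(d-1)/d}+2^j\bigr)=\Ot(n).
\]
Each parallel step of the incremental algorithm is a batch of queries, which we
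answer in polylogarithmic span.

It remains to count tests. W.h.p., every ball of radius $\Omega(1/\log n)$
inside $\Omega$ contains a reference point. Then a non-reference point that
survives level $j$ of the discarding step is within $O(2^{-j})$ of the boundary
of $\Omega$, and the expected number of such points is $O(n2^{-j})$. Each level
costs $O(\log n)$ tests per point, so this step costs $O(n\log n)$ expected
tests. After it, we only refine the $O(n/\log n)$ expected survivors and the
$O(n/\log n)$ anchors, at a cost of $O(\log^2n)$ tests each.
\end{proof}

\section{Lower Bounds}

Both of the following bounds hold for every regular distribution $\mu$, even if
the algorithm knows $\mu$. The first uses the likelihood-ratio argument that is
standard for noisy decision trees~\cite{frpu}.

\begin{theorem}\label{thm:lbtests}
Let $0<p<1/2$ and $c>0$. An algorithm that computes the convex hull of $n$
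independent points from $\mu$ with failure probability at most $n^{-c}$ makes
$\Omega(n\log n)$ tests in expectation.
\end{theorem}
\begin{proof}
Let $N$ be the expected number of tests, and let $k=4(d+1)N/n$. In expectation,
at most $n/4$ points take part in more than $k$ tests. Let
$\Omega'\subset\Omega$ be a convex body with $\mu(\Omega')=1-1/(100n)$. Let
$F_i$ be the event that $x_i$ takes part in at most $k$ tests, all other points
lie in $\Omega'$, and the output is the hull of the other points. Since $x_i$
is a hull vertex with probability $o(1)$, we have $\sum_i\Pr[F_i]\ge n/2$.

Fix the other points and the algorithm's random choices. Moving $x_i$ changes
the probability of any sequence of answers that leads to $F_i$ by a factor of at
least $\alpha=(p/(1-p))^k$. Hence
$\Pr[F_i\text{ and }x_i\notin\Omega']\ge\alpha\Pr[F_i]/(100n)$. These $n$
events are disjoint, and the output is wrong in each of them. So
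$n^{-c}\ge\alpha/200$, and $k=\Omega(\log n)$.
\end{proof}

\begin{theorem}\label{thm:lbprec}
There is a constant $c>0$ such that no algorithm, even given all orientations
without noise, outputs with probability $2/3$ estimates $\hat y_i$ for which
some projective map $S$ satisfies $|S\hat y_i-x_i|\le cn^{-d}$ for all $i$.
\end{theorem}
\begin{proof}
Let $\eps=cn^{-d}$ and $\delta=\sqrt c\,n^{-d}$. Form a second input by moving
$x_1$ by $\delta$ in a fixed direction. The two input distributions are within
$O(\delta)$ in total variation. The move crosses one of the at most $n^d$
hyperplanes spanned by the other points with probability $O(\sqrt c)$, and
otherwise the output is the same. With probability $1-o(1)$, some $d+2$ of the
other points lie close to $d+2$ fixed points in general position.

If the algorithm succeeds with probability $2/3$ and $c$ is small, then with
positive probability all of this happens and one output is good for both
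inputs, with maps $S$ and $S'$. The map $S'S^{-1}$ moves $d+2$ points in
uniformly general position by at most $2\eps$, so it moves every point near
$\Omega$ by $O(\eps)$. But it moves $S\hat y_1$ by at least $\delta-2\eps$,
which is a contradiction for small $c$.
\end{proof}

\section{Discussion}

We have shown that, in every fixed dimension $d\ge2$, the orientations of random
points from a regular distribution carry enough redundancy to correct persistent
errors, and that the exact hull can be decoded with an optimal number of tests.
Several questions remain. Our constants come from compactness arguments, and we
have not reached $O(n\log n)$ work or $O(\log n)$ span. Our analysis uses a
cancellation that requires all tests to have the same error probability, and it
would be interesting to assume only an upper bound. Finally, lifted points on a
paraboloid do not have a regular distribution, so our results do not cover
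Delaunay triangulations. We expect a similar refinement step to work for
in-sphere tests, with M\"obius maps in place of projective maps.

\small
\begin{thebibliography}{99}
\bibitem{abl} P.~Awasthi, M.-F. Balcan, and P.~M. Long. The power of
localization for efficiently learning linear separators with noise.
\emph{J. ACM}, 63(6), 2017.
\bibitem{bbz} M.-F. Balcan, A.~Broder, and T.~Zhang. Margin based active
learning. In \emph{COLT}, 2007.
\bibitem{barany} I.~B\'ar\'any. Random polytopes, convex bodies, and
approximation. In \emph{Stochastic Geometry}, Lecture Notes in Mathematics 1892,
Springer, 2007.
\bibitem{bl} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap
coverings, random polytopes. \emph{Mathematika}, 35:274--291, 1988.
\bibitem{bgss} G.~E. Blelloch, Y.~Gu, J.~Shun, and Y.~Sun. Randomized
incremental convex hull is highly parallel. In \emph{SPAA}, 2020.
\bibitem{bm} M.~Braverman and E.~Mossel. Noisy sorting without resampling. In
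\emph{SODA}, 2008.
\bibitem{cs} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in
computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421, 1989.
\bibitem{ddgg} O.~Devillers, P.~Duchon, M.~Glisse, and X.~Goaoc. On order types
of random point sets. arXiv:1812.08525.
\bibitem{ej} J.~S. Ellenberg and L.~Jain. Convergence rates for ordinal
embedding. arXiv:1904.12994.
\bibitem{egs} D.~Eppstein, M.~T. Goodrich, and V.~Sridhar. Computational
geometry with probabilistically noisy primitive operations. In \emph{WADS},
2025. arXiv:2501.07707.
\bibitem{frpu} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with
noisy information. \emph{SIAM J. Comput.}, 23(5):1001--1018, 1994.
\bibitem{gllp} B.~Geissmann, S.~Leucci, C.-H. Liu, and P.~Penna. An optimal
sorting algorithm for persistent random comparison faults. arXiv:2508.19785.
\bibitem{limits} X.~Goaoc, A.~Hubard, R.~de Joannis de Verclos, J.-S. Sereni,
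and J.~Volec. Limits of order types. arXiv:1811.02236.
\bibitem{gp} X.~Goaoc and A.~Padrol. An asymptotic rigidity property from the
realizability of chirotope extensions. arXiv:2505.14189.
\bibitem{gj} M.~T. Goodrich and R.~Jacob. Optimal parallel sorting with
comparison errors. In \emph{SPAA}, 2023.
\bibitem{gs} M.~T. Goodrich and V.~Sridhar. Optimal parallel algorithms for
convex hulls in 2D and 3D under noisy primitive operations. In \emph{CCCG},
2025. arXiv:2506.17507.
\bibitem{hw} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2:127--151, 1987.
\bibitem{jjn} L.~Jain, K.~Jamieson, and R.~Nowak. Finite sample prediction and
recovery bounds for ordinal embedding. arXiv:1606.07081.
\bibitem{kpsw} R.~Klein, R.~Penninger, C.~Sohler, and D.~P. Woodruff. Tolerant
algorithms. In \emph{ESA}, 2011.
\bibitem{shiffman} B.~Shiffman. Synthetic projective geometry and Poincar\'e's
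theorem on automorphisms of the ball. \emph{Enseign. Math.}, 41:201--215, 1995.
\bibitem{yz} S.~Yan and C.~Zhang. Revisiting perceptron: Efficient and
label-optimal learning of halfspaces. In \emph{NIPS}, 2017.
\end{thebibliography}
\normalsize

\appendix

\section{Review of Non-noisy Algorithms and Tools}\label{app:review}

\paragraph{The Incremental Hull Algorithm.}
The algorithm of Clarkson and Shor~\cite{cs} starts with the simplex on the
first $d+1$ points and compares its facets with all other points. Each facet
stores the later points that lie beyond it. Step $r$ inserts $x_r$ and creates
a facet on every ridge between a facet that $x_r$ sees and one that it does not.
It then queries the new facet against the points stored with these two old
facets. Blelloch, Gu, Shun, and Sun~\cite{bgss} show that, for a random
insertion order in any fixed dimension, the same facets can be created and the
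same queries made in polylogarithmic span w.h.p., with the same work up to
polylogarithmic factors. Independent, identically distributed points are already
in random order.

\paragraph{Caps.}
A \emph{cap} of $\Omega$ is its intersection with a closed halfspace, and the
\emph{height} of a cap is its extent in the direction normal to that halfspace.
We use the economic cap covering theorem.

\begin{theorem}[\cite{bl,barany}]\label{thm:caps}
There is a constant $c_d>0$ such that, for every convex body
$\Omega\subset\R^d$ and $0<u\le c_d\vol\Omega$, there are caps $Z_i$ and
pairwise disjoint convex sets $Z_i'\subset Z_i$ with the following properties.
All $Z_i$ and $Z_i'$ have volume $\Theta(u)$, with constants that depend only on
$d$, and every cap of volume at most $u$ is contained in some $Z_i$.
\end{theorem}

We also use an elementary fact. If a convex body $Z$ has extent $W$ in some
direction, then every section normal to that direction has $(d-1)$-volume at
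most $d\vol(Z)/W$, since $Z$ contains a double cone over the section. Hence
\begin{equation}\label{eq:slab}
\text{a slab of width $\eps$ normal to that direction contains at most a
$d\eps/W$ fraction of $Z$.}
\end{equation}

\paragraph{The Fundamental Theorem of Projective Geometry.}
We use its local form~\cite{shiffman}. For $d\ge2$, a continuous injective map
from a connected open subset of $\R^d$ to $\R^d$ that takes collinear points to
collinear points is the restriction of a projective map.

\section{Deferred Details for Refining Estimates}\label{app:refine}

In this appendix, $\nu$ is $L'$-regular with support $\Omega_\nu$.

\subsection{Nearly Flat Simplices}

\begin{lemma}\label{lem:slab}
Fix $y_0\in\Omega_\nu$, let $y_1,\dots,y_d$ be independent points from $\nu$,
and let $0<h<1$.
\begin{enumerate}
\item[(a)] $\Pr[|D|\le h]=O(h)$. Also, for each $j\ge1$ and any fixed values of
the other points, $\int w\,\one[|D|\le h]\,d\nu(y_j)=O(h)$.
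\item[(b)] Let $\varphi$ be bounded and vanish outside $[-1,1]$. Let $G$ be
bounded, measurable, and Lipschitz in at least one of $y_1,\dots,y_d$. Then,
uniformly in $\nu$ and $y_0$,
\[
\frac1h\,\E\bigl[\varphi(D/h)\,w\,G\bigr]
=\Bigl(\int\varphi\Bigr)\int G\,d\lambda_{y_0}+O(h^{1/3}).
\]
\item[(c)] The measure $\lambda_{y_0}$ is symmetric in $y_1,\dots,y_d$, and each
of its marginals has bounded density with respect to $\nu$. The measure
$d\lambda=d\nu(y_0)\,d\lambda_{y_0}$ is symmetric in all $d+1$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
As a condition on $y_j$, the inequality $|D|\le h$ defines a slab of width
$2h/|\nabla_jD|$, and $w=O(|\nabla_jD|)$. This proves the second part of (a).
For the first part, $|\nabla_dD|$ is the product over $1\le j<d$ of the distance
from $y_j$ to the affine hull of $y_0,\dots,y_{j-1}$. Each of these flats has
codimension at least two, so $\E[1/|\nabla_dD|]=O(1)$, and the claim follows.

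For (b), first suppose that $G$ is Lipschitz in $y_d$. Fix $y_1,\dots,y_{d-1}$,
and let $F(s)$ be the integral of $wG\rho/|\nabla_dD|$ over the hyperplane
parallel to $H$ at signed distance $s$. The conditional value of the left side
is $\int\varphi(u)F(uh/|\nabla_dD|)\,du$, and that of the main term is
$F(0)\int\varphi$. The integrand defining $F$ is bounded and Lipschitz on
$\Omega_\nu$, so $F$ is bounded.

Let $\gamma=h^{1/3}$. Except with probability $O(\gamma)$, we have
$|\nabla_dD|\ge\gamma$, and the ball of radius $\gamma$ around $y_1\in H$ lies
in $\Omega_\nu$. In that case, only $|s|\le h/\gamma=\gamma^2$ matters. Project
the section of $\Omega_\nu$ at distance $s$ onto $H$. By convexity, this
projection and the section by $H$ each contain the other shrunk about $y_1$ by
the factor $1-|s|/\gamma$. So their symmetric difference has volume $O(\gamma)$,
and $|F(s)-F(0)|=O(\gamma)$. This proves (b) when the Lipschitz variable is
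$y_d$.

Taking $\varphi=1/2$ on $[-1,1]$ shows that $\lambda_{y_0}$ and $\lambda$ are
weak limits of measures with the stated symmetries. The symmetry of
$\lambda_{y_0}$ gives (b) for the other variables. The marginal of $y_1$ has
bounded density because $F(0)$ is bounded, and the other marginals are equal to
it.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $B\subset\Omega_\nu$ be a ball of radius $1/L'$.

\emph{Part (i).} By Lemma~\ref{lem:slab}(c), $M$ is bounded, and $K$ is an
integral operator with a bounded kernel. This gives the upper bounds. For the
lower bound, we show that, for every unit vector $v$,
\begin{equation}\label{eq:Mlow}
\int_{B^d}(\nabla_0D\cdot v)^2\,d\lambda_{y_0}\ge c.
\end{equation}
At the cost of a constant factor, we may replace $\nu$ in~\eqref{eq:lambda} by
the uniform distribution on $B$. The integral is then continuous in $(y_0,v)$,
by dominated convergence. It is positive, since $\nabla_0D$ is normal to $H$,
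and for almost all $y_1,\dots,y_{d-1}\in B$ the hyperplane $H$ is not parallel
to $v$. As $y_0$ is at bounded distance from $B$, compactness
gives~\eqref{eq:Mlow}.

\emph{Part (ii).} Projective maps preserve the condition $D=0$. So
by~\eqref{eq:exp}, a projective field has $\ell(f)=0$ whenever $D=0$.

\emph{Part (iii).} By the symmetry of $\lambda$,
\[
\langle g,Af\rangle=\frac1{d+1}\int\ell(g)\,\ell(f)\,d\lambda,
\]
so $A$ is self-adjoint and positive semidefinite.

First let $\nu$ be uniform on $B$. The operator $K$ is compact, and $M\ge cI$.
By Weyl's theorem, the spectrum of $A=M+K$ below $c$ consists of isolated
eigenvalues of finite multiplicity. It therefore suffices to show that every
$f$ with $Af=0$ is a projective field.

For such an $f$, we have $\ell(f)=0$ for almost every tuple in $B^{d+1}$ with
$D=0$. This condition is linear in $f$ and invariant under translation. So the
convolution of $f$ with a smooth bump satisfies it on a slightly smaller ball,
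and by continuity it does so for every tuple with $D=0$. Since the projective
fields form a finite-dimensional space, we may thus assume that $f$ is smooth.
Apply the condition to $y-su$, $y$, $y+su$, and $d-2$ further points that,
together with these, span a hyperplane with any prescribed normal $v\perp u$.
It reads
\[
v\cdot\bigl(f(y-su)-2f(y)+f(y+su)\bigr)=0 .
\]
Hence $\partial_u^2f(y)$ is parallel to $u$ for all $u$. It is a quadratic
function of $u$, so it equals $2(a(y)\cdot u)\,u$ for some vector $a(y)$. For
$i\ne j$, this says that $\partial_i^2f_j=0$, $\partial_i\partial_jf_j=a_i$, and
$\partial_j^2f_j=2a_j$. Comparing third derivatives gives $\partial_ia_i=0$ and
$\partial_ja_i=2\partial_ia_j$. Exchanging $i$ and $j$ in the last equation
shows that $\partial_ja_i=0$. So $a$ is constant, and $f-(a\cdot y)y$ is affine,
as required.

Now let $\nu$ be general. On $B^{d+1}$, the measure $\lambda$ is at least a
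constant times the corresponding measure for the uniform distribution on $B$. By
the first case, there is a projective field $g$ such that $f'=f-g$ satisfies
$\int_B|f'|^2\,d\nu=O(\langle f,Af\rangle)$. Since $\ell(f')=\ell(f)$ when
$D=0$, on such tuples we have
\[
(\nabla_0D\cdot f'(y_0))^2\le2\,\ell(f)^2+O\Bigl(\sum_{j\ge1}|f'(y_j)|^2\Bigr).
\]
Integrate this with respect to $\lambda$ over $\Omega_\nu\times B^d$.
By~\eqref{eq:Mlow}, the left side is at least $c\|f'\|^2\ge c\|f-\Pi f\|^2$. By
Lemma~\ref{lem:slab}(c), the right side is $O(\langle f,Af\rangle)$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

Implied constants here do not depend on $\Lambda$ or $C_1$. We write $D$, $w$,
and $\nabla_0D$ for the values at the true positions $y$, so that
$D(\hat y)=D+\ell(e)+O(\eps^2)$. We take $\Lambda$ large enough that
$|D(\hat y)-D|\le h$. Then every nonzero term of~\eqref{eq:V} has $|D|\le2h$.
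At first, we ignore the limit on the number of candidates.

\emph{The mean.} Averaging over the coin replaces $\tilde\chi$ by
$(1-2p)\sign D$. Replacing $w(\hat y)\nabla_0D(\hat y)$ by $w\nabla_0D$ changes
the mean of a term by $O(\eps h)$, by Lemma~\ref{lem:slab}(a). Since $\psi''$ is
bounded,
\[
\psi\!\left(\frac{D(\hat y)}h\right)=\psi\!\left(\frac Dh\right)
+\psi'\!\left(\frac Dh\right)\frac{\ell(e)}h
+O\!\left(\frac{\eps^2}{h^2}\right)\one[|D|\le2h].
\]
The remainder contributes $O(\eps^2/h)=O(\eps/\Lambda)$. The first summand
contributes $O(h^{4/3})$, by Lemma~\ref{lem:slab}(b) with
$\varphi=\psi\cdot\sign$, whose integral is zero.

In the second summand, conditioning on the positions replaces $e_j$ by
$\bar e(y_j)$ for $j\ge1$. Each term of $\ell(e)$ involves the error of at most
one anchor. As $d\ge2$, it is Lipschitz, with constant $O(\eps)$, in the
position of another anchor. So Lemma~\ref{lem:slab}(b) applies to each term,
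divided by $\eps$, with $\varphi=\psi'\cdot\sign$, whose integral is $-2$.
Altogether,
\[
\E[V]=M(y_0)e_0+K\bar e(y_0)+O\bigl(\eps/\Lambda+h^{4/3}\bigr).
\]
The error is at most $\eta\eps/2$ if $\Lambda$ is large and then $\eps^*$ is
small.

\emph{The variance.} Each term of the sum has norm
$O\bigl((w+\eps)\one[|D|\le2h]\bigr)$. By Lemma~\ref{lem:slab}(a), the mean of
this bound over any one anchor, with the others fixed, is $O(h)$. So each term
has second moment $O(h)$. Two different terms use different anchors from some
group. Conditioning on all the other anchors shows that the product of their
norms has mean $O(h^2)$. Terms with no common anchor are independent, and only
an $O(1/m)$ fraction of the pairs of terms have a common anchor. Hence
\[
\E\bigl|V-\E[V]\bigr|^2=O\!\left(\frac h{m^d}+\frac{h^2}m\right)
=O\!\left(\frac{\Lambda}{C_1^d}+\frac{\Lambda^2}{C_1}\right)\eps^2 .
\]
For large $C_1$, Chebyshev's inequality gives $|V-\E[V]|\le\eta\eps/2$ with
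probability at least $0.95$.

Finally, every candidate has $|D|\le3h$, so the expected number of candidates is
$O(m^dh)$, which is a constant. For large $C_2$, it exceeds $C_2$ with
probability at most $0.05$. \qed

\section{Deferred Details for Our Reconstruction Algorithm}\label{app:coarse}

Here we prove Lemma~\ref{lem:coarse}. Distances between distributions are
transportation ($1$-Wasserstein) distances. A \emph{labeled sample} consists of
points $x_1,\dots,x_s\in\Omega$ and labels $z_1,\dots,z_s$ in the ball $U$ of
radius $2L$ around the origin. Its \emph{agreement} is the average of
$\chi(x_I)\chi(z_I)$ over all $I\in\{1,\dots,s\}^{d+1}$. It is
\emph{$\gamma$-good} if its agreement is at least $1-\gamma$, the empirical
distribution of its points is within $\gamma$ of $\mu$, and that of its labels
is within $\gamma$ of $\MM_L$. The \emph{score} $a(x,z)$ is the average of
$\chi(x,x_I)\chi(z,z_I)$ over all $I\in\{1,\dots,s\}^d$.

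\subsection{A Good Sample Locates Every Point}

\begin{lemma}\label{lem:good}
There is a constant $R=R(d,L)$ such that, for every $\eps_0>0$, there are
$\gamma,\beta>0$ and a finite set $\Gamma\subset U$ with the following property.
For every $\mu\in\MM_L$ and every $\gamma$-good labeled sample, there is an
$R$-tame map $T$ with $T\mu$ within $\eps_0$ of $\MM_L$. Moreover, for all
$x\in\Omega$, every $z\in\Gamma$ with
$a(x,z)\ge\max_{z'\in\Gamma}a(x,z')-\beta$ satisfies $|z-Tx|\le\eps_0$.
\end{lemma}
\begin{proof}
We first choose $R$. Consider all pairs $(\mu,T)$ such that $T$ is finite and
orientation-preserving on the support of $\mu$, and $\mu,T\mu\in\MM_L$. Scale
the matrix $Q$ of $T$ so that $\|Q\|=1$ and $q>0$ on that support. Then
$\|Q^{-1}\|$ is uniformly bounded. Otherwise, a sequence of such matrices would
converge to a singular one, and the distributions $T\mu$ would concentrate on a
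hyperplane, which is impossible in $\MM_L$. Since $Q(1,x)=q(x)(1,Tx)$ and
$|Tx|\le L$, the function $q$ is bounded below. So all these maps are
$(R/2)$-tame for some $R$.

For $\nu\in\MM_L$ and $y,z\in U$, let $\Delta_\nu(y,z)$ be the probability that
the hyperplane through $d$ independent points from $\nu$ separates $y$ from $z$.
It is continuous in $(\nu,y,z)$, and for $d\ge2$ it vanishes only if $y=z$. By
compactness, there is a $\beta>0$ with $\Delta_\nu(y,z)\ge3\beta$ whenever
$|y-z|\ge\eps_0$. There is also a finite set $\Gamma$ such that, for all $\nu$,
every $y\in U$ has a $z\in\Gamma$ with $\Delta_\nu(y,z)\le\beta/2$. We claim
that, for small $\gamma$, there are an $R$-tame $T$ and a $\nu\in\MM_L$ within
$\eps_0$ of $T\mu$ such that $T\Omega\subset U$ and
\begin{equation}\label{eq:score}
\bigl|a(x,z)-1+2\Delta_\nu(Tx,z)\bigr|\le\beta
\quad\text{for all }x\in\Omega\text{ and }z\in\Gamma.
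\end{equation}
The claim implies the lemma, since the best score is then at least $1-2\beta$,
while a $z$ with $|z-Tx|\ge\eps_0$ has score at most $1-5\beta$.

Suppose that the claim fails for a sequence of distributions $\mu_k$ and
$\gamma_k$-good samples with $\gamma_k\to0$. Passing to a subsequence, we may
assume that $\mu_k\to\mu$, that the supports converge to $\Omega$, and that the
empirical distributions of the pairs $(x_i,z_i)$ converge weakly to a
distribution $\pi$. Its marginals are $\mu$ and some $\nu\in\MM_L$. As these have
densities, $\chi(x_I)\chi(z_I)$ is almost everywhere continuous, so it equals
$1$ almost surely for $d+1$ independent pairs from $\pi$. Therefore
\begin{equation}\label{eq:supp}
D(x_0,\dots,x_d)\,D(z_0,\dots,z_d)\ge0
\quad\text{for all pairs $(x_j,z_j)$ in the support of $\pi$.}
\end{equation}

Suppose that the support contains $(x,z)$ and $(x,z')$ with $z\ne z'$. With
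positive probability, the labels of $d$ random pairs span a hyperplane that
strictly separates $z$ from $z'$. Almost surely, their points span a hyperplane
that misses $x$. This contradicts~\eqref{eq:supp}. The same argument applies
with the roles exchanged, so the support of $\pi$, which is compact, is the
graph of a homeomorphism $T$ from $\Omega$ to the support of $\nu$.

If $D$ vanishes on $d+1$ interior points of $\Omega$, then it takes both signs
nearby. By~\eqref{eq:supp} and continuity, it vanishes on their images. Applying
this to three collinear points and any $d-2$ others shows that $T$ preserves
collinearity. So $T$ is projective~\cite{shiffman}, it preserves orientations,
and $T\mu=\nu$.

Thus $T$ is $(R/2)$-tame for $\mu$. For large $k$, it is $R$-tame for $\mu_k$,
it maps the support of $\mu_k$ into $U$, and $T\mu_k$ is within $\eps_0$ of
$\nu$. If points $x^k$ in the supports of $\mu_k$ converge to $x$, then the
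scores $a(x^k,z)$ converge to $1-2\Delta_\nu(Tx,z)$, again by almost-everywhere
continuity. So~\eqref{eq:score} holds for large $k$, a contradiction.
\end{proof}

Given a good sample of size $s\ge\log^{2/3}n$, we \emph{locate} an input point
$x$ as follows. We choose $\Theta(\log n)$ distinct random $d$-subsets of the
sample that do not contain $x$, which is possible because $d\ge2$. We test each
of them with $x$, and we return the $z\in\Gamma$ that maximizes the average of
$\tilde\chi(x,x_I)\chi(z,z_I)/(1-2p)$. If the coins of these tests are
independent of the labels, then by Hoeffding's inequality all these averages are
within $\beta/2$ of the scores w.h.p. The answer is then within $\eps_0$ of
$Tx$.

\subsection{Finding a Good Sample}

We need three observations.

First, the empirical distribution of $s$ random points is within any fixed
distance of $\mu$ with probability $1-e^{-\Omega(s)}$.

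Second, accurate labels are good. For every $\gamma>0$, there is an $\eps'>0$
such that a sample is $\gamma$-good whenever its empirical distribution is
within $\eps'$ of $\mu$ and $|z_i-Tx_i|\le\eps'$ for all $i$, where $T$ is
$R$-tame and $T\mu$ is within $\eps'$ of $\MM_L$. Indeed, only tuples with
$|D(x_I)|=O(\eps')$ can disagree, and their fraction tends to zero with $\eps'$.

Third, we can \emph{select} a good labeling from a list. Suppose that all labels
come from a fixed finite set, and that some labeling on the list is
$(\gamma/4)$-good. Using a finite net of $\MM_L$, we discard the labelings whose
label distribution is farther than $\gamma$ from $\MM_L$, while keeping those
within $\gamma/4$. We test all $(d+1)$-subsets of the sample and choose the
remaining labeling with the highest observed agreement. By Hoeffding's inequality
and a union bound over all $2^{O(s)}$ labelings, every observed agreement,
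divided by $1-2p$, is within $\gamma/4$ of the true one, except with probability
$e^{-\Omega(s^{d+1})}$. The chosen labeling is then $\gamma$-good.

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $\gamma$ be given by Lemma~\ref{lem:good} for $\eps_0$. Let $\eps'$ be given
by the second observation for $\gamma/4$, and let $\gamma'$ be given by
Lemma~\ref{lem:good} for $\eps'$. The setup consists of one large sample of
$\lceil\log^2n\rceil$ points and $\Theta(\log n)$ small samples of
$\lceil\log^{2/3}n\rceil$ points each, all disjoint.

For each small sample, we list all labelings by a fixed fine grid, of which there
are $n^{o(1)}$, and select one. With probability $1-o(1)$, rounding the true
positions gives a $(\gamma'/4)$-good labeling, and the selected one is
$\gamma'$-good. So w.h.p.\ at least one small sample is $\gamma'$-good.

Next, each labeled small sample produces a labeling of the large sample, by
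locating its points. W.h.p., one of these $O(\log n)$ labelings is
$(\gamma/4)$-good, and we select a $\gamma$-good one. Let $T_0$ be its map from
Lemma~\ref{lem:good}.

The level-$0$ estimate of a point is obtained by locating it with the labeled
large sample. This uses only tests with at least $d\ge2$ points of the large
sample, and none of these was used to produce the $O(\log n)$ labelings. So the
bound on the scores holds w.h.p.\ for all these labelings at once, and in
particular for the selected one. All the searches run in parallel, in
polylogarithmic span.
\end{proof}

\section{Deferred Details for Our Convex Hull Algorithm}\label{app:thin}

Here we prove Lemma~\ref{lem:thin}. By John's theorem, the uniform distribution
on any convex body $Z$ has an affine image that is $O(1)$-regular. So
Lemma~\ref{lem:slab}(a) shows that
\begin{equation}\label{eq:small}
\text{$d+1$ uniform points of $Z$ span volume at most $\tau\vol Z$ with
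probability $O(\tau)$.}
\end{equation}

Divide the steps of the algorithm into $O(\log n)$ periods $(k,2k]$, where $k$ is
a power of two. Fix a period, and let $v=C(\log n)/k$ for a large constant $C$.
If $k=O(\log n)$, then every query of the period involves $d$ of the first
$O(\log n)$ points. There are $\Ot(n)$ such simplices, and each has width at most
$\eps$ with probability $O(\eps)$. So we may assume that
$2^dv\le c_d\vol\Omega$.

W.h.p., every cap of volume at least $v$ has one of the first $k$ points in its
interior~\cite{hw}. Also, w.h.p., every cap of volume at most $v$ that is cut
off by a hyperplane through $d$ input points contains $O(nv)$ input points. There
are $O(n^{d+1})$ queries in any case, so we may assume that both events hold.
Then every facet $\sigma$ created in the period cuts off a cap of volume less
than $v$, as do the two old facets from which it arises. Hence $\sigma$ is
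queried against $O(nv)$ points.

Fix $u\in\{v,v/2,v/4,\dots\}$, and consider the facets $\sigma$ whose cap has
volume in $(u/2,u]$. Let $Z_i$ be the caps of Theorem~\ref{thm:caps} for volume
$2^du$, and let $W_i$ be the width of $Z_i$. Call a simplex in $Z_i$
\emph{small} if its volume is at most $C'u\eps/W_i$, for a large constant $C'$.
Let $H$ be the height of the cap of $\sigma$. Doubling the height of a cap
multiplies its volume by at most $2^d$, so the doubled cap of $\sigma$ lies in
some $Z_i$. Suppose that the query $(\sigma,x)$ has width at most $\eps$. There
are two cases.

\emph{Case 1: $x\in Z_i$.} By~\eqref{eq:slab}, the simplex is small.
By~\eqref{eq:small}, the expected number of small simplices in $Z_i$ formed by
$d$ of the first $2k$ points and one further point is
$O((ku)^d\,nu\,\eps/W_i)$.

\emph{Case 2: $x\notin Z_i$.} Then $x$ is more than $H$ beneath the hyperplane of
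$\sigma$. So the segment from a vertex of $\sigma$ to $x$ contains a point
$z\in Z_i$ at distance exactly $H$ from that hyperplane. The simplex spanned by
$\sigma$ and $z$ has width at most $\eps$, and hence volume $O(u\eps/W_i)$. The
cap of $\sigma$ is a constant fraction of $Z_i$ and lies in a slab of width $H$.
So by~\eqref{eq:slab}, all of $Z_i$ is within $O(H)$ of the hyperplane of
$\sigma$. It follows that $\sigma$ forms a small simplex with \emph{every} point
of $Z_i$. By~\eqref{eq:small}, $d$ uniform points of $Z_i$ have this property
with probability $O(\eps/W_i)$. The expected number of such $\sigma$ is thus
$O((ku)^d\eps/W_i)$, and each accounts for $O(nv)$ queries.

Together, the two cases contribute $O\bigl(nv\eps(ku)^d\sum_i1/W_i\bigr)$. To
bound the sum, let $H_i$ be the height of $Z_i$. The cap $Z_i$ contains a copy
of $\Omega$ scaled by $H_i/(2L)$, so $W_i$ is at least a constant times $H_i$.
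It also lies within distance $H_i$ of the boundary of $\Omega$. The points of
$\Omega$ within distance $2H$ of the boundary have volume $O(H)$, and the sets
$Z_i'$ are disjoint. So only $O(H/u)$ of the caps have $H<H_i\le2H$. Since every
$H_i$ is at least a constant times $u$, we get
$\sum_i1/W_i=O(\log(1/u)/u)$.

The facets for this value of $u$ therefore contribute
$O(nv\eps\,k^du^{d-1}\log(1/u))$. As $d\ge2$, the sum over $u$ is dominated by
$u=v$, and it is $O(n\eps(kv)^d\log n)=\Ot(n\eps)$. Summing over the periods
completes the proof. \qed

\end{document}
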